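# A short proof of asymptotic normality for parametrically guided estimation in varying coefficient models

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric guide can lower the bias of a nonparametric estimator without changing its asymptotic variance. For varying coefficient models, Davenport, Maity, and Wu (2015) expressed this through a normal limit for the local linear quasi-likelihood estimator with an additive guide. In this paper, we give a short proof of that limit for a concave quasi-likelihood under smoothness, continuity and uniform integrability conditions. One use of the mean value theorem handles the noise, the bias and the guide together, and the same argument covers any smooth, consistently estimated guide. Two of our conditions, uniform integrability and continuity of the score variance, are absent from the original list of assumptions. Both follow from what the original proof uses, and we show that neither can be omitted.

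**Keywords:** asymptotic normality; local linear smoothing; parametrically guided estimation; quasi-likelihood; varying coefficient model

## 1. Introduction

In many regression problems the effect of one covariate changes with the value of another, and the analyst has a rough idea of how it changes. A parametric model uses this knowledge but is biased when the idea is wrong, while a nonparametric fit ignores it. Guided estimation smooths only the departure from a parametric fit. In this paper, we give a short route to the limiting distribution of the resulting estimator.

Varying coefficient models (VCMs) let regression coefficients be smooth functions of a covariate (Hastie and Tibshirani 1993). Fan, Heckman, and Wand (1995) developed local polynomial fitting for the quasi-likelihood of Wedderburn (1974), and Cai, Fan, and Li (2000) studied local likelihood in VCMs. Parametric guides have been used for densities (Hjort and Glad 1995), regression (Glad 1998), quasi-likelihood (Fan, Wu, and Feng 2009) and censored responses (Talamakrouni, El Ghouch, and Van Keilegom 2017). Davenport et al. (2015) brought them to VCMs.

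The usual proof in this literature expands the criterion to third order about a linear approximation of the coefficient functions. It computes means and variances of the score and Hessian at that misspecified point, and then applies a quadratic approximation lemma that rests on the convexity lemma (Pollard 1991; Fan and Gijbels 1996). An estimated guide requires a second argument.

Shorter arguments are known for parts of this program. Hjort and Pollard (1993) locate a convex minimizer by comparison with a quadratic, and Kuchibhotla (2018) uses a fixed point theorem. Closest to our approach are Kristensen and Lee (2019), who center the score at the true parameter curve in a time series setting without a guide. We borrow that centering. We also borrow the classical device of checking that a gradient points inward on a sphere (Aitchison and Silvey 1958; see also Fahrmeir and Kaufmann 1985).

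Our contribution is to combine these ideas so that a single expansion suffices. We build the asserted bias into the change of variables. The remaining approximation error is then orthogonal to the local design, as in least squares smoothing, and drops out. The expansion holds sample by sample, so the guide may depend on the data. No third derivative, convexity lemma or preliminary consistency result is needed.

We obtain the conclusions of Theorems 2.1 and 2.2 of Davenport et al. (2015), allowing unbounded covariates and a misspecified variance function. We do not obtain them from the printed assumptions alone, because in that form the statement is false. Our two additional conditions follow from what the original proof uses. They also follow from the printed list when the variance function is correct and either the covariates are bounded or the model is canonical normal, Bernoulli or Poisson.

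Section 2 defines the estimator and states the results, Section 3 examines the conditions through examples, and Section 4 compares the proof with earlier ones. The proofs are in the Appendix.

## 2. Guided Estimation for Varying Coefficient Models

Let $(\mathbf X_i,T_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,T,Y)$, where $\mathbf X=(1,X_1,\dots,X_q)^T$ and $T$ has density $f$. For a known link $g$, the conditional mean $\mu(\mathbf x,t)$ of $Y$ satisfies

$$g\{\mu(\mathbf x,t)\}=\mathbf x^T\boldsymbol\theta(t). \tag{1}$$

The target is $\boldsymbol\theta(t_0)$ at a fixed point $t_0$.

### 2.1. Framework and Local Likelihood Estimation

Given a working variance function $V$, the quasi-likelihood is determined up to a function of $y$ by $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$. Write $Q_k(u,y)=\partial^kQ\{g^{-1}(u),y\}/\partial u^k$, so that

$$Q_1(u,y)=\frac{y-\mu}{V(\mu)g'(\mu)},\qquad \mu=g^{-1}(u). \tag{2}$$

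For a kernel $K$ and bandwidth $h$, put $U_i=(T_i-t_0)/h$ and $K_i=K(U_i)$.

### 2.2. Guided Estimation

Let $\boldsymbol\theta_g(t,\boldsymbol\alpha)$ be a parametric family, and let $\hat{\boldsymbol\theta}_g$ be the member used as the guide, whether fixed or estimated. The additively corrected estimator is $\hat{\boldsymbol\theta}(t_0)=\hat{\boldsymbol\beta}_0$, where $(\hat{\boldsymbol\beta}_0,\hat{\boldsymbol\beta}_1)$ maximizes

$$\ell=\sum_{i=1}^nK_i\,Q\Big(g^{-1}\big[\mathbf X_i^T\{\boldsymbol\beta_0+hU_i\boldsymbol\beta_1+\hat{\boldsymbol\theta}_g(T_i)-\hat{\boldsymbol\theta}_g(t_0)\}\big],Y_i\Big). \tag{3}$$

This amounts to fitting a line to $\hat{\boldsymbol\eta}(t)=\boldsymbol\theta(t)-\hat{\boldsymbol\theta}_g(t)+\hat{\boldsymbol\theta}_g(t_0)$. We write $\boldsymbol\eta$ for this function when the guide is fixed.

### 2.3. Asymptotic Properties

Let $\kappa_d=\int s^dK(s)\,ds$, $\nu_d=\int s^dK^2(s)\,ds$ and $\kappa=\kappa_2/\kappa_0$. With $\mu=\mu(\mathbf X,T)$, define

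$$\rho=\frac1{V(\mu)g'(\mu)^2},\qquad \gamma=\frac{\operatorname{var}(Y\mid\mathbf X,T)}{\{V(\mu)g'(\mu)\}^2},$$

and let $\boldsymbol\Gamma(t)=E(\rho\mathbf X\mathbf X^T\mid T=t)$ and $\boldsymbol\Delta(t)=E(\gamma\mathbf X\mathbf X^T\mid T=t)$. For a symmetric kernel, the matrices and the bias vector of Davenport et al. (2015) are

$$\mathbf V_1=f(t_0)\operatorname{diag}(\kappa_0,\kappa_2)\otimes\boldsymbol\Gamma(t_0),\qquad \mathbf V_2=f(t_0)\operatorname{diag}(\nu_0,\nu_2)\otimes\boldsymbol\Delta(t_0),\qquad \mathbf B=\kappa\,\boldsymbol\eta''(t_0)/2.$$

Here $\mathbf B$ is the block of their $\mathbf B_1(t_0)$ that belongs to $\boldsymbol\beta_0$.

Our only moment condition is that the envelope

$$H=|\mathbf X|^2\Big\{1+Q_1(u,Y)^2+\sup_{|v|\le a}|Q_2(u+v,Y)|\Big\},\qquad u=\mathbf X^T\boldsymbol\theta(T), \tag{4}$$

be uniformly integrable given $T=t$ near $t_0$, for some $a>0$.

**Theorem 2.1.** *Assume conditions (C1)–(C5) of Section A.1, and let the guide be fixed and twice differentiable at $t_0$. Suppose that $h\to0$, $nh\to\infty$ and $nh^5=O(1)$. Then (3) has a maximizer with probability tending to one, and for any choice of maximizer*

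$$(nh)^{1/2}\{\hat{\boldsymbol\theta}(t_0)-\boldsymbol\theta(t_0)-h^2\mathbf B\}\to^dN(\mathbf 0,\boldsymbol\Sigma),$$

*where $\boldsymbol\Sigma$ is the leading $(q+1)\times(q+1)$ block of $\mathbf V_1^{-1}\mathbf V_2\mathbf V_1^{-1}$.*

The next result allows the guide to be estimated from the same data.

**Theorem 2.2.** *Let the guide be $\boldsymbol\theta_g(\cdot,\hat{\boldsymbol\alpha})$, and let the assumptions of Theorem 2.1 hold for the fixed guide $\boldsymbol\theta_g(\cdot,\boldsymbol\alpha^*)$. Suppose that either*

*(a) $\hat{\boldsymbol\alpha}-\boldsymbol\alpha^*=O_p(n^{-1/2})$, and $\boldsymbol\theta_g(t,\boldsymbol\alpha)$ is Lipschitz in $\boldsymbol\alpha$ near $\boldsymbol\alpha^*$, uniformly for $t$ near $t_0$; or*

*(b) $\hat{\boldsymbol\alpha}\to^p\boldsymbol\alpha^*$, and $\partial^2\boldsymbol\theta_g/\partial t^2$ exists near $(t_0,\boldsymbol\alpha^*)$ and is continuous at that point.*

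*Then the conclusion of Theorem 2.1 holds, with $\boldsymbol\eta$ computed from $\boldsymbol\theta_g(\cdot,\boldsymbol\alpha^*)$.*

Case (a) is the setting of Davenport et al. (2015). They use conditions of White (1982) to obtain root-$n$ consistency for the Kullback–Leibler minimizer $\boldsymbol\alpha^*$, and leave the smoothness of the guide implicit. Case (b) shows that a smooth guide needs no rate at all.

**Remark 1.** With $g$ and $V$ understood to be smooth on their domains, (C1)–(C4) are contained in the printed assumptions of Davenport et al. (2015), except for continuity of $\boldsymbol\Delta$. That continuity is automatic when $V$ is the true variance function, since then $\boldsymbol\Delta=\boldsymbol\Gamma$. Otherwise it is used in their variance calculation, and it cannot be omitted. For example, take $\mathbf X=1$, the identity link, $V=1$, and normal errors with variance 1 for $t\le t_0$ and 2 for $t>t_0$. The limiting variance is then $3\boldsymbol\Sigma/2$.

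## 3. Examples

This section relates the uniform integrability condition (C5) to the original assumptions. It is not used in the proofs of the theorems. The printed moment conditions imply that $E(|\mathbf X|^3\mid T=t)$ and $E(Y^4\mid\mathbf X=\mathbf x,T=t)$ are bounded for $t$ near $t_0$, where we read the latter bound as uniform in $\mathbf x$. We assume these bounds, together with (C2) and (C4). Note that $Q_1$ and $Q_2$ are affine in $y$, with coefficients continuous in $u$.

### Example 1: Bounded Covariates and Standard Responses

If $\mathbf X$ is bounded, then $u$ is bounded for $T$ near $t_0$, and so $H\le C|\mathbf X|^2(1+|Y|)^2$. The same inequality holds with unbounded $\mathbf X$ in the canonical normal, Bernoulli and Poisson models. In these models $Q_1=Y-\mu$, the supremum in (4) is at most $C(1+|\mu|)$, and $\mu$ is bounded because the conditional fourth moment is. In all these cases $E(H^{3/2}\mid T=t)$ is bounded, which gives (C5).

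### Example 2: The Bounds Used in the Original Proof

For a general link, the original proof relies on three further bounds, for Lyapunov's condition, the variance of the Hessian and the cubic remainder. Written at the true predictor, they say that

$$|\mathbf X|^3|Q_1(u,Y)|^3,\qquad |\mathbf X|^4Q_2(u,Y)^2,\qquad |\mathbf X|^3\sup_{|v|\le a}|Q_3(u+v,Y)|$$

have bounded conditional means given $T=t$ near $t_0$.

These bounds imply (C5). The variable $|\mathbf X|^2\{1+Q_1(u,Y)^2+|Q_2(u,Y)|\}$ has a bounded conditional moment of order $3/2$. The rest of $H$ is at most $C_L(1+|Y|)$ on $\{|\mathbf X|\le L\}$, and by the third bound its part on $\{|\mathbf X|>L\}$ has conditional mean $O(1/L)$. Since $L$ is arbitrary, it too is uniformly integrable.

### Example 3: The Printed Conditions Alone Do Not Suffice

Choose a smooth bounded function $m$ with $m'>0$ such that

$$m'(j)=1,\qquad |m(j\pm16^{-j})-m(j)|\ge2^{-j},\qquad j=1,2,\dots.$$

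To construct $m'$, start from a smooth positive integrable function equal to 1 at each $j$, and add narrow bumps of mass $2^{-j}$ on both sides of $j$. Put $g=m^{-1}$ and $V=m'\circ g$.

Let $T$, $J$ and $e$ be independent, with $T$ uniform on $[-1,1]$, $P(J=j)=2^{-j}$, and $e$ standard normal. Set $\mathbf X=(1,J)^T$ and $Y=m(J)+e$, so that $\boldsymbol\theta\equiv(0,1)^T$. Use $t_0=0$, the uniform kernel and a zero guide.

Here $Q_1=y-m(u)$, $Q_2=-m'(u)<0$ and $\rho=\gamma=1$. Every printed condition holds, the variance function is correct, and $\boldsymbol\Sigma$ is positive definite. Nevertheless, we show in Section A.4 that $(nh)^{1/2}\{\hat{\boldsymbol\theta}(0)-\boldsymbol\theta(0)\}\to^p\mathbf 0$. Thus (C5) cannot simply be dropped.

## 4. Discussion

In this paper, we derived the limit of the guided local linear estimator from the Lindeberg theorem, one law of large numbers and one mean value step. The table shows what replaces each step of the usual proof.

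| Step | Usual proof | Present proof |
|---|---|---|
| Score | Mean and variance expanded at a misspecified point | Exactly centered |
| Bias | Separate expansion of the mean score | Removed by $\int(\kappa-s^2)K(s)\,ds=0$ |
| Hessian and remainder | Variance bound and third derivative | One truncation |
| Maximizer | Convexity and quadratic approximation lemmas | Sign of a derivative along rays |
| Estimated guide | Second perturbation argument | Same expansion |

The general methods also involve more steps. The basic corollary of Hjort and Pollard (1993) would still require a score limit and a curvature limit, and it adds the convexity lemma. Kristensen and Lee (2019), who allow dependent data and nonconcave criteria, use a consistency theorem, an expansion of the estimating equation, and a further expansion for the bias. Here one expansion does the work of all three.

As in the original theorems, we have treated only local linear fitting with the additive correction. Higher degrees and the multiplicative correction are not considered.

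## References

- Aitchison J, Silvey SD. Maximum-likelihood Estimation of Parameters Subject to Restraints. *The Annals of Mathematical Statistics*. 1958; 29:813–828.
- Cai Z, Fan J, Li R. Efficient Estimation and Inferences for Varying-coefficient Models. *Journal of the American Statistical Association*. 2000; 95:888–902.
- Davenport CA, Maity A, Wu Y. Parametrically Guided Estimation in Nonparametric Varying Coefficient Models with Quasi-likelihood. *Journal of Nonparametric Statistics*. 2015; 27:195–213.
- Fahrmeir L, Kaufmann H. Consistency and Asymptotic Normality of the Maximum Likelihood Estimator in Generalized Linear Models. *The Annals of Statistics*. 1985; 13:342–368.
- Fan J, Gijbels I. *Local Polynomial Modelling and its Applications*. London: Chapman and Hall; 1996.
- Fan J, Heckman NE, Wand MP. Local Polynomial Kernel Regression for Generalized Linear Models and Quasi-likelihood Functions. *Journal of the American Statistical Association*. 1995; 90:141–150.
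- Fan J, Wu Y, Feng Y. Local Quasi-likelihood with a Parametric Guide. *The Annals of Statistics*. 2009; 37:4153–4183.
- Glad IK. Parametrically Guided Non-parametric Regression. *Scandinavian Journal of Statistics*. 1998; 25:649–668.
- Hastie T, Tibshirani R. Varying-coefficient Models. *Journal of the Royal Statistical Society Series B*. 1993; 55:757–796.
- Hjort NL, Glad IK. Nonparametric Density Estimation with a Parametric Start. *The Annals of Statistics*. 1995; 23:882–904.
- Hjort NL, Pollard D. Asymptotics for Minimisers of Convex Processes. 1993; arXiv:1107.3806.
- Kristensen D, Lee YJ. Local Polynomial Estimation of Time-varying Parameters in Nonlinear Models. 2019; arXiv:1904.05209.
- Kuchibhotla AK. Deterministic Inequalities for Smooth M-estimators. 2018; arXiv:1809.05172.
- Pollard D. Asymptotics for Least Absolute Deviation Regression Estimators. *Econometric Theory*. 1991; 7:186–199.
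- Talamakrouni M, El Ghouch A, Van Keilegom I. Parametrically Guided Local Quasi-likelihood with Censored Data. *Electronic Journal of Statistics*. 2017; 11:2773–2799.
- van der Vaart AW. *Asymptotic Statistics*. Cambridge: Cambridge University Press; 1998.
- Wedderburn RWM. Quasi-likelihood Functions, Generalized Linear Models, and the Gauss-Newton Method. *Biometrika*. 1974; 61:439–447.
- White H. Maximum Likelihood Estimation of Misspecified Models. *Econometrica*. 1982; 50:1–25.

## Appendix A. Appendix

### A.1. Assumptions, Definitions and Facts

- **(C1)** $K$ is bounded, symmetric, nonnegative and zero outside $[-1,1]$, with $\kappa_0>0$.
- **(C2)** $g^{-1}$ is defined on $\mathbb R$, $g$ is $C^2$ with $g'\ne0$, and $V$ is $C^1$ and positive. Also $Q_2(u,y)<0$ for all $u$ and all $y$ in the range of the response.
- **(C3)** $f$, $\boldsymbol\Gamma$ and $\boldsymbol\Delta$ are continuous at $t_0$, $f(t_0)>0$, and $\boldsymbol\Gamma(t_0)$ is positive definite.
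- **(C4)** $\boldsymbol\theta$ is twice differentiable at $t_0$.
- **(C5)** For some $a>0$ in (4) and some neighborhood $I$ of $t_0$, $\tau(L)=\sup_{t\in I}E\{H\,1(H>L)\mid T=t\}\to0$ as $L\to\infty$.

The only limit theorem we quote is the Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27). It states that if $\boldsymbol\xi_{n1},\dots,\boldsymbol\xi_{nn}$ are independent and centered, $\sum\operatorname{var}(\boldsymbol\xi_{ni})\to\mathbf V$, and $\sum E\{|\boldsymbol\xi_{ni}|^21(|\boldsymbol\xi_{ni}|>d)\}\to0$ for every $d>0$, then $\sum\boldsymbol\xi_{ni}\to^dN(\mathbf 0,\mathbf V)$.

From now on, sums and maxima run over the indices with $|U_i|\le1$, and $C$ denotes a generic constant. Put $N=nh$ and

$$\mathbf Z_i=(1,U_i)^T\otimes\mathbf X_i,\quad u_i=\mathbf X_i^T\boldsymbol\theta(T_i),\quad \varepsilon_i=Q_1(u_i,Y_i),\quad w_i(v)=-Q_2(u_i+v,Y_i)>0.$$

By (1) and (2), the conditional means of $\varepsilon_i$, $\varepsilon_i^2$ and $w_i(0)$ given $(\mathbf X_i,T_i)$ are $0$, $\gamma$ and $\rho$. For bounded measurable $\phi$ and $\xi_i=\xi(\mathbf X_i,T_i,Y_i)$ with $|\xi_i|\le H_i$, substituting $t=t_0+hs$ gives

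$$E\Big\{N^{-1}\sum\phi(U_i)\xi_i\Big\}=\int_{-1}^1\phi(s)f(t_0+hs)E(\xi\mid T=t_0+hs)\,ds. \tag{A1}$$

In particular, for small $h$,

$$E\Big\{N^{-1}\sum H_i1(H_i>L)\Big\}\le C\tau(L). \tag{A2}$$

**Fact 1.** *$\mathbf W=N^{-1/2}\sum K_i\varepsilon_i\mathbf Z_i\to^dN(\mathbf 0,\mathbf V_2)$, and $\max|\mathbf X_i|=o_p(N^{1/2})$.*

*Proof.* The summands are centered, and their total covariance tends to $\mathbf V_2$ by (A1) and (C3). Their squared norms are at most $CH_i/N$, so (A2) with $L$ proportional to $N$ gives Lindeberg's condition. Since $|\mathbf X_i|^2\le H_i$, Markov's inequality and (A2) give $P(\max|\mathbf X_i|^2>dN)\le C\tau(dN)/d\to0$ for every $d>0$. ∎

**Fact 2.** *Let $\phi$ be bounded and measurable, and let $a_n=o_p(1)$. Uniformly over all numbers $|v_i|\le a_n$,*

$$N^{-1}\sum\phi(U_i)w_i(v_i)\mathbf X_i\mathbf X_i^T\to^pf(t_0)\boldsymbol\Gamma(t_0)\int_{-1}^1\phi(s)\,ds.$$

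*Proof.* Fix $L$ and work on the event $a_n\le a$. Whatever the $v_i$, the terms with $H_i>L$ contribute at most $CN^{-1}\sum H_i1(H_i>L)$, whose mean is at most $C\tau(L)$.

If $H_i\le L$, then $\mathbf X_i$, $u_i$ and $\varepsilon_i$ lie in a fixed bounded set, and by (2) so does $Y_i$. Uniform continuity of $Q_2$ on compact sets gives $w_i(v_i)=w_i(0)+o_p(1)$ uniformly over these terms. There are $O_p(N)$ of them, so we may set $v_i=0$ at a cost of $o_p(1)$. Each entry of their contribution then has variance $O(L^2/N)$, and by (A1) and (A2) its mean is within $C\tau(L)+o(1)$ of the stated limit. Apply Chebyshev's inequality, letting $n\to\infty$ and then $L\to\infty$. ∎

### A.2. Proof of Theorem 2.1

We use only one property of the guide. For some vector $\mathbf b$, which may depend on the data,

$$\hat{\boldsymbol\eta}(t_0+hs)=\boldsymbol\theta(t_0)+hs\,\mathbf b+h^2s^2\boldsymbol\eta''(t_0)/2+o_p(N^{-1/2})\quad\text{uniformly in }|s|\le1. \tag{A3}$$

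For a fixed guide this is Taylor's formula with $\mathbf b=\boldsymbol\eta'(t_0)$, because $h^2=O(N^{-1/2})$.

*Change of variables.* Regard $\ell$ as a function of $\boldsymbol\delta=(\boldsymbol\delta_0^T,\boldsymbol\delta_1^T)^T$, where

$$\boldsymbol\delta_0=N^{1/2}\{\boldsymbol\beta_0-\boldsymbol\theta(t_0)-h^2\mathbf B\},\qquad \boldsymbol\delta_1=N^{1/2}h(\boldsymbol\beta_1-\mathbf b).$$

It is concave by (C1) and (C2). The $i$th linear predictor in (3) is $u_i+v_i$, where by (A3)

$$v_i=\mathbf X_i^T\{\boldsymbol\beta_0+hU_i\boldsymbol\beta_1-\hat{\boldsymbol\eta}(T_i)\}=N^{-1/2}\{\mathbf Z_i^T\boldsymbol\delta+(\kappa-U_i^2)\mathbf X_i^T\mathbf c+\mathbf X_i^T\mathbf r_i\}.$$

Here $\mathbf c=N^{1/2}h^2\boldsymbol\eta''(t_0)/2=O(1)$, and the $\mathbf r_i$ are free of $\boldsymbol\delta$ with $\max|\mathbf r_i|=o_p(1)$.

*The expansion.* Put $\boldsymbol\delta^*=\mathbf V_1^{-1}\mathbf W$. By Fact 1, $\boldsymbol\delta^*=O_p(1)$, and $\max|v_i|=o_p(1)$ uniformly on the ball $|\boldsymbol\delta-\boldsymbol\delta^*|\le1$. The mean value theorem gives $Q_1(u_i+v_i,Y_i)=\varepsilon_i-\tilde w_iv_i$, where $\tilde w_i=w_i(\tilde v_i)$ and $|\tilde v_i|\le|v_i|$. Therefore

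$$\nabla\ell(\boldsymbol\delta)=\mathbf W-N^{-1}\sum K_i\tilde w_i\mathbf Z_i\big\{\mathbf Z_i^T\boldsymbol\delta+(\kappa-U_i^2)\mathbf X_i^T\mathbf c+\mathbf X_i^T\mathbf r_i\big\}.$$

Apply Fact 2 blockwise to the three terms in braces.

- The first contributes $\mathbf V_1\boldsymbol\delta+o_p(1)$.
- The second contributes $o_p(1)$, because $\int(\kappa-s^2)K(s)\,ds=0$ by the definition of $\kappa$, and $\int s(\kappa-s^2)K(s)\,ds=0$ by symmetry.
- The third contributes at most $C\max|\mathbf r_i|\cdot N^{-1}\sum\tilde w_i|\mathbf X_i|^2=o_p(1)$ in norm.

Since $\mathbf W=\mathbf V_1\boldsymbol\delta^*$, we conclude that

$$D_n=\sup_{|\boldsymbol\delta-\boldsymbol\delta^*|\le1}\big|\nabla\ell(\boldsymbol\delta)+\mathbf V_1(\boldsymbol\delta-\boldsymbol\delta^*)\big|=o_p(1).$$

*The maximizer.* Let $\lambda>0$ be the smallest eigenvalue of $\mathbf V_1$. Suppose that $D_n<\lambda$, which has probability tending to one. For any unit vector $\mathbf e$, the derivative of $z\mapsto\ell(\boldsymbol\delta^*+z\mathbf e)$ is at most $D_n-\lambda z$ for $0\le z\le1$. It is thus negative for $D_n/\lambda<z\le1$, and by concavity for all larger $z$ as well. Hence $\ell$ attains its maximum, and every maximizer satisfies

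$$|\hat{\boldsymbol\delta}-\boldsymbol\delta^*|\le D_n/\lambda=o_p(1).$$

By Fact 1, $\hat{\boldsymbol\delta}\to^dN(\mathbf 0,\mathbf V_1^{-1}\mathbf V_2\mathbf V_1^{-1})$. Its first block is the statistic in the theorem. ∎

### A.3. Proof of Theorem 2.2

Section A.2 did not require the guide to be independent of the data, so it suffices to check (A3). Let $\mathbf d=\hat{\boldsymbol\eta}-\boldsymbol\eta$, which vanishes at $t_0$.

In case (a), $\sup_{|t-t_0|\le h}|\mathbf d(t)|=O_p(n^{-1/2})=o_p(N^{-1/2})$, so (A3) holds with $\mathbf b=\boldsymbol\eta'(t_0)$.

In case (b), $\sup_{|t-t_0|\le h}|\mathbf d''(t)|=o_p(1)$. Hence $\mathbf d(t_0+hs)=hs\,\mathbf d'(t_0)+o_p(h^2)$ uniformly, and (A3) holds with $\mathbf b=\boldsymbol\eta'(t_0)+\mathbf d'(t_0)$. ∎

### A.4. Verification of Example 3

In this example $\mathbf B=\mathbf b=\mathbf 0$ and $v_i=N^{-1/2}\mathbf Z_i^T\boldsymbol\delta$ exactly. Also $\mathbf W=O_p(1)$, since it is centered with covariance $\mathbf V_2$. Integrating $Q_1$ gives

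$$\ell(\boldsymbol\delta)-\ell(\mathbf 0)=\mathbf W^T\boldsymbol\delta-\tfrac12\sum\int_0^{v_i}\{m(J_i+s)-m(J_i)\}\,ds.$$

Each integral is nonnegative and is at least $2^{-J_i}(|v_i|-16^{-J_i})$. Choose the integer $k$ with $64^k\le N<64^{k+1}$, and keep only the two groups of observations with $J_i=j$, $j\in\{k,k+1\}$.

Since $N2^{-j}\to\infty$, the Gram matrix of $(1,U_i)$ over group $j$, divided by $N2^{-j}$, tends in probability to $\operatorname{diag}(1,1/3)$. Within that group $\mathbf Z_i^T\boldsymbol\delta=A_j+A_j'U_i$, where $A_j=(1,j)\boldsymbol\delta_0$ and $A_j'=(1,j)\boldsymbol\delta_1$. For a generic constant $c>0$,

$$(|A_j|+|A_j'|)\,|A_j+A_j'U_i|\ge(A_j+A_j'U_i)^2,\qquad \sum_{j=k}^{k+1}(|A_j|+|A_j'|)\ge c|\boldsymbol\delta|/k.$$

With probability tending to one, the two groups therefore have at most $CN2^{-k}$ members, and the sum of $|v_i|$ over them is at least $cN^{1/2}2^{-k}|\boldsymbol\delta|/k$ for all $\boldsymbol\delta$. On that event,

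$$\ell(\boldsymbol\delta)-\ell(\mathbf 0)\le\big(|\mathbf W|-cN^{1/2}4^{-k}/k\big)|\boldsymbol\delta|+CN64^{-k}\le\big(|\mathbf W|-c2^k/k\big)|\boldsymbol\delta|+C.$$

Because $2^k/k\to\infty$, a maximizer exists with probability tending to one. Since $\ell(\hat{\boldsymbol\delta})\ge\ell(\mathbf 0)$, it follows that $\hat{\boldsymbol\delta}\to^p\mathbf 0$. ∎
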